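\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{On the iteration complexity of averaging block Kaczmarz methods for square systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy averaging block Kaczmarz methods select the equations whose squared residual is at least $\theta$ times the largest one. It is proved that no weights, stepsizes or momentum make their iteration count independent of the dimension. For every fixed $\kappa>1$ and $\theta\in(0,1)$, there are $m\times m$ linear systems with condition number at most $\kappa$ on which halving the residual or the error takes $\Omega(m^{t/(2+3t)})$ steps, where $(\frac{\kappa-1}{\kappa+1})^t+\theta^{t/2}=1$.
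For square nonlinear systems that satisfy the componentwise tangential cone condition globally and have Jacobian singular values in a fixed range, a pseudoinverse-free choice of weights is shown to halve the maximum residual in $O(m^a)$ steps with an explicit $a<1$.
The lower and upper exponents are asymptotically equal as $\theta\to0$. For $\theta=m^{-\nu}$ with fixed $\nu>0$, the optimal worst-case count on this class is $\Theta((\log m)^{\lceil1/\nu\rceil})$.
\end{abstract}

\section{Introduction}\label{sec1}
Consider a square system of equations
\begin{equation}\label{sys}
F(x)=0,\qquad F=(F_1,\dots,F_m)^T:\R^m\to\R^m,
\end{equation}
whose Jacobian matrix $F'(x)$ has a condition number bounded independently of $m$. Discretized integral equations of the second kind are a typical source of such systems.

The nonlinear Kaczmarz method \cite{WLBG} treats one linearized equation per step. Its greedy block variant \cite{ZWZ} applies a pseudoinverse to all the equations in
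\begin{equation}\label{block}
\I_k=\{i:\ |F_i(x_k)|^2\ge\theta\|F(x_k)\|_\infty^2\}.
\end{equation}
Lv, Bao, Xing and Li \cite{LBXL} removed the pseudoinverse. Xiao and Yin \cite{XY}, building on the averaging technique of \cite{N}, proposed the general framework
\begin{equation}\label{abnk}
x_{k+1}=x_k-\alpha_k\sum_{i\in\I_k}\omega_k^{(i)}\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|_2^2}\nabla F_i(x_k),
\end{equation}
where the weights are nonnegative and sum to one. They analyzed weights proportional to $\|\nabla F_i(x_k)\|_2^2$, with a constant or an extrapolated stepsize. Adaptive momentum was added to \eqref{abnk} in \cite{DWZ}. Residual-dependent weights and momentum for related greedy rules can be found in \cite{JBXL}.

However, it is unclear how much the freedom in \eqref{abnk} can achieve. The estimate of \cite[Theorem 2]{LBXL} allows order $m$ steps for each halving of the error. The estimate of \cite[Theorem 3.2]{XY} would give a count independent of $m$, but it does not hold as stated; see Remark \ref{remgap}. One may still hope to recover such a count with better weights, at least when the system is square and nearly orthogonal.

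In this paper, this is shown to be impossible, and the attainable count is bounded from both sides. Let $\kappa>1$ bound the condition number and let $\theta\in(0,1)$.
\begin{itemize}
\item For fixed $\kappa$ and $\theta$, there are square linear systems on which every method that moves in the span of the rows selected so far needs $\Omega(m^{t/(2+3t)})$ steps to halve the residual or the error. Here $t>0$ solves $(\frac{\kappa-1}{\kappa+1})^t+\theta^{t/2}=1$ (Theorem \ref{thmlower}).
\item Under the global tangential cone condition and uniform singular value bounds of Definition \ref{defclass}, a tapered choice of weights in \eqref{abnk} halves the maximum residual in $O(m^a)$ steps, with $a<1$ for all fixed $\kappa$ and $\theta$. The cost of a step is of the same order as in \cite{XY} (Theorem \ref{thmupper}).
\item For linear systems, $t/(2+3t)$ is within a factor $7/3$ of the optimal exponent. It is asymptotically exact in each of the limits $\theta\to0$, $\theta\to1$, $\kappa\to1$ and $\kappa\to\infty$, the other parameter being fixed. Exactness as $\theta\to0$ also holds for the nonlinear class (Theorem \ref{thmsharp}).
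\item For $\theta=m^{-\nu}$ with fixed $\nu>0$, the two bounds agree up to a constant factor on the nonlinear class and have order $(\log m)^{\lceil1/\nu\rceil}$ (Theorem \ref{thmstair}).
\end{itemize}

The lower bound uses the classical idea of letting the support of the iterates grow slowly \cite{Nes}. Its closest relative is the lower bound of Carmon et al.\ \cite{C} for oracles that reveal a convex function in a ball, which imposes neither squareness nor good conditioning. In the usual chain construction, good conditioning forces the solution to decay geometrically along the chain, and only a logarithmic bound results. The new ingredient here is a tree whose branches the rule \eqref{block} can reach only one after another.

Section \ref{sec2} specifies the class of systems and introduces the tapered weights. Section \ref{sec3} proves the lower and upper bounds, Section \ref{sec4} compares them, and Section \ref{sec5} states what remains open.

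\section{The tapered averaging block nonlinear Kaczmarz method}\label{sec2}
This section fixes the assumptions, recalls the known estimate and then describes the new weights. Throughout,
\[
\kappa>1,\qquad 0\le\eta<1,\qquad 0<\theta<1,\qquad \gamma=\sqrt\theta,\qquad \rho=\frac{\kappa-1}{\kappa+1}.
\]

\begin{definition}\label{defclass}
The class $\F_m(\kappa,\eta)$ consists of the continuously differentiable maps $F:\R^m\to\R^m$ with the following two properties. First, for all $i$ and all $x,y\in\R^m$,
\begin{equation}\label{tcc}
|F_i(x)-F_i(y)-\nabla F_i(x)^T(x-y)|\le\eta|F_i(x)-F_i(y)|.
\end{equation}
Second, there is $\sigma>0$ such that the singular values of $F'(x)$ lie in $[\sigma,\kappa\sigma]$ for all $x$.
\end{definition}

Inequality \eqref{tcc} is the tangential cone condition \cite{HLS} in the global componentwise form of \cite[Definition 2.1]{XY}, where $\eta<1/2$ is required. The class $\F_m(\kappa,0)$ consists of the affine maps with condition number at most $\kappa$, and it is contained in every $\F_m(\kappa,\eta)$. By Lemma \ref{leminv} below, \eqref{sys} has a unique solution $x_*$.

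\begin{theorem}[{\cite[Lemma 3.4]{XY}}]\label{thmknown}
Let $F\in\F_m(\kappa,\eta)$ with $\eta<1/2$, and let $0<\delta<2(1-\eta)$. The extrapolated step
\[
x_{k+1}=x_k-\delta\frac{\|F_{\I_k}(x_k)\|_2^2}{\|F'_{\I_k}(x_k)^TF_{\I_k}(x_k)\|_2^2}F'_{\I_k}(x_k)^TF_{\I_k}(x_k)
\]
satisfies
\[
\|x_{k+1}-x_*\|_2^2\le\|x_k-x_*\|_2^2-\big(2(1-\eta)\delta-\delta^2\big)\frac{\|F_{\I_k}(x_k)\|_2^2}{\|F'_{\I_k}(x_k)\|_2^2}.
\]
\end{theorem}

Since $\|F_{\I_k}(x_k)\|_2^2\ge\|F(x_k)\|_2^2/m$, this gives $O(m\kappa^2)$ steps for each halving of the error, with $\eta$ and $\delta$ fixed.

\begin{remark}\label{remgap}
Theorems 3.1 and 3.2 of \cite{XY} state contraction factors that involve only the conditioning of the selected block. Their proofs apply the smallest nonzero singular value of the block to $x_k-x_*$, which need not lie in its row space. For $F(x)=x$, $\eta=0$, $x_0=(1,\gamma/2)^T$ and unit stepsize, the stated factors are zero, whereas $x_1=(0,\gamma/2)^T$.
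\end{remark}

The lower bound will apply to the following enlargement of \eqref{abnk}.

\begin{definition}
A sequence $\{x_k\}$ is \emph{admissible} if, with the blocks \eqref{block},
\[
x_{k+1}\in x_0+\operatorname{span}\{\nabla F_i(x_l):\ 0\le l\le k,\ i\in\I_l\},\qquad k\ge0.
\]
For given $F$ and $x_0$, take the least $k$ such that some admissible sequence satisfies $\|F(x_k)\|_\infty\le\frac12\|F(x_0)\|_\infty$. The supremum of this number over $F\in\F_m(\kappa,\eta)$ and $x_0\in\R^m$ is denoted by $N_m(\kappa,\eta,\theta)$.
\end{definition}

Admissible sequences allow weights of either sign, unbounded stepsizes, pseudoinverse steps and any form of momentum. The coefficients may even be chosen with knowledge of $x_*$.

For the upper bound, the selected residuals are driven towards a level $\tau_k>0$ instead of towards zero. In the affine case, such a step is an extrapolated average \cite{P,N} of projections onto slabs \cite{H}. The levels are taken from a geometric grid matched to $\theta$, as described in Algorithm \ref{alg}. Here $r_+=\max\{r,0\}$.

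\begin{algorithm}[ht]
\caption{Tapered averaging block nonlinear Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\Require $F$, $x_0$, $\theta\in(0,1)$, $\xi\in(\gamma,1)$ and $\delta\in(0,2(1-\eta))$
\State Set $\Lambda=\xi/\gamma$ and $h=\infty$
\For{$k=0,1,\dots$}
\State Compute $\mu_k=\|F(x_k)\|_\infty$ and stop if $\mu_k=0$
\State If $\mu_k\le h$, reset $h=\mu_k/2$
\State Find the integer $j_k\ge0$ with $h\Lambda^{j_k}<\mu_k\le h\Lambda^{j_k+1}$, and set $\tau_k=\xi h\Lambda^{j_k}$
\State Set $z_k^{(i)}=\operatorname{sign}(F_i(x_k))\,(|F_i(x_k)|-\tau_k)_+$ for $i=1,\dots,m$
\State Update $x_{k+1}=x_k-\delta\,\dfrac{\|z_k\|_2^2}{\|F'(x_k)^Tz_k\|_2^2}\,F'(x_k)^Tz_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The choice of $j_k$ gives $\gamma\mu_k\le\tau_k<\mu_k$. Hence $z_k$ is nonzero and supported in $\I_k$, and the update is well defined. It has the form \eqref{abnk} with
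\[
\omega_k^{(i)}\ \propto\ \|\nabla F_i(x_k)\|_2^2\Big(1-\frac{\tau_k}{|F_i(x_k)|}\Big)_+
\]
and a positive stepsize which, like the extrapolated stepsize of \cite{XY}, may exceed $2$. A step requires one residual evaluation, one product with the transposed Jacobian block and $O(m)$ further operations.
\end{remark}

\section{Convergence analysis}\label{sec3}
Both bounds reduce to counting words, so the necessary estimates are collected first. For $p,g\in(0,1)$, let $t(p,g)$ be the unique positive root of
\[
p^t+g^t=1.
\]
It is symmetric, continuous and increasing in each argument. Give two letters the values $p$ and $g$, and let the value of a word be the product of the values of its letters. The number of finite words of value at least $1/R$, with the empty word having value $1$, is
\[
W(R;p,g)=\sum_{i,j\ge0:\ p^ig^jR\ge1}\binom{i+j}{j}.
\]

\begin{lemma}\label{lemwords}
{\rm(a)} For all $R>0$, $W(R;p,g)+1\ge R^{t(p,g)}$.

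{\rm(b)} For fixed $p\in(0,1)$ and $c_1,c_2,\nu>0$, as $m\to\infty$,
\[
W(c_1\sqrt m;\,p,\,c_2m^{-\nu/2})=\Theta\big((\log m)^{\lceil1/\nu\rceil}\big).
\]
\end{lemma}

\begin{proof}
(a) If $R<1$, then $W(R)=0$ and the claim holds. If $R\ge1$, removing the first letter gives
\[
W(R)+1=(W(pR)+1)+(W(gR)+1).
\]
The claim follows by induction on $W(R)$.

(b) For fixed $j$, the permitted indices are $0\le i\le I_j$, where
\[
I_j=\frac{(1-j\nu)\log m}{2\log(1/p)}+O(1).
\]
If $I_j\ge0$, they contribute $\binom{I_j+j+1}{j+1}$ words. This is $\Theta((\log m)^{j+1})$ when $j\nu<1$, and $O(1)$ when $j\nu=1$. For large $m$, the least $j$ with $j\nu>1$ contributes nothing, and neither does any larger $j$. The largest $j$ with $j\nu<1$ is $\lceil1/\nu\rceil-1$.
\end{proof}

\begin{lemma}\label{leminv}
Every $F\in\F_m(\kappa,\eta)$ is a bijection, and $\|x-y\|_2\le\|F(x)-F(y)\|_2/\sigma$ for all $x,y$.
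\end{lemma}

\begin{proof}
By \eqref{tcc},
\[
\sigma\|x-y\|_2\le\|F'(x)(x-y)\|_2\le(1+\eta)\|F(x)-F(y)\|_2.
\]
Thus $F$ is injective and has closed range. The range is also open by the inverse function theorem, so it equals $\R^m$. The derivative of $F^{-1}$ has norm at most $1/\sigma$, which gives the inequality.
\end{proof}

\subsection{Lower bound for arbitrary weights and stepsizes}
The hard system is built on a rooted tree. Each node is a group of equations, and each edge carries a gain. Large gains let an unfinished branch dominate the maximum residual. Small group sizes keep the same gains harmless in the spectral norm.

\begin{lemma}\label{lemtree}
Let $s\in(0,1)$ and put
\[
p=\rho s^{3/2},\qquad g=\gamma(1-s)^{3/2},\qquad c_0=p\rho(1-s)\sqrt{1-\rho^2}.
\]
For every integer $n\ge1$ there is a square system $F(x)=Ax-b$ of order at most $n/(1-\rho^2)$ with
\[
\|A-I\|_2\le\rho,\qquad\|b\|_\infty=1,\qquad\|b\|_2^2=n,\qquad\|x_*\|_2^2\le\frac{n}{1-\rho^2},
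\]
such that every admissible sequence with $x_0=0$ satisfies
\[
\|F(x_k)\|_\infty>\tfrac12\qquad\text{for all }k\le W(c_0\sqrt n;p,g).
\]
\end{lemma}

\begin{proof}
\emph{The tree.} Each node $v$ has an integer size $n_v$, and each node $u$ other than the root has a gain $G_u>1$. The root has size $n$. It has one child, of gain $1/(1-s)$ and size $\lfloor\rho^2(1-s)^2n\rfloor$. Every other node $v$ has, for each $j=0,1,\dots$, a child $u$ with
\[
G_u=\frac1{s\,(\gamma(1-s))^{j}},\qquad n_u=\lfloor p^2g^{2j}n_v\rfloor.
\]
Nodes of size zero are omitted, so the tree is finite. For the child with index $j$, one has $G_u^2n_u\le\rho^2s(1-s)^jn_v$. Therefore every node $v$, including the root, satisfies
\begin{equation}\label{mass}
\sum_{u\text{ child of }v}G_u^2n_u\le\rho^2n_v.
\end{equation}
In particular, the sizes of all nodes sum to at most $n/(1-\rho^2)$.

Let $\tilde n_v$ be the size that $v$ would have without rounding. Each size ratio is at most $\rho^2$, so induction on the depth gives $n_v>\tilde n_v-1/(1-\rho^2)$. Hence every node with $\tilde n_v\ge1/(1-\rho^2)$ is present.

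Take a word of value $\pi$ and append the letter $p$. The result factors uniquely as $g^{j_1}p\cdots g^{j_d}p$. Following the indices $j_1,\dots,j_d$ from the child of the root leads to a node with $\tilde n_v=\rho^2(1-s)^2p^2\pi^2n$. This node is present if $\pi c_0\sqrt n\ge1$, and different words give different nodes. The number $T$ of nodes therefore satisfies
\begin{equation}\label{nodes}
T\ge1+W(c_0\sqrt n;p,g).
\end{equation}

\emph{The system.} Assign $n_v$ indices to each node $v$, and let $\bar x_v$ be the mean of $x$ over these indices. Define
\[
F_i(x)=\begin{cases}
x^{(i)}-1,& i\text{ belongs to the root},\\
x^{(i)}-G_u\bar x_v,& i\text{ belongs to a child }u\text{ of }v.
\end{cases}
\]
Then $b$ is the indicator vector of the root and $A=I-B$, where by \eqref{mass}
\[
\|Bx\|_2^2=\sum_v\bar x_v^2\sum_{u\text{ child of }v}G_u^2n_u\le\rho^2\sum_vn_v\bar x_v^2\le\rho^2\|x\|_2^2.
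\]
The solution $x_*=\sum_{d\ge0}B^db$ has positive entries. Since $B^db$ is supported at depth $d$, the summands are orthogonal and $\|x_*\|_2^2\le n/(1-\rho^2)$.

\emph{The selected equations.} Number the nodes $0,\dots,T-1$ in depth-first preorder, visiting the children of each node in order of decreasing gain. Let $k\le T-1$, and let $x$ be any vector that vanishes on all nodes numbered $k$ or higher. Put $\mu=\|F(x)\|_\infty$, which is positive because $x\ne x_*$. The claim is that
\begin{equation}\label{hidden}
\mu>\tfrac12,\qquad |F_i(x)|<\gamma\mu\quad\text{for all $i$ in nodes numbered higher than }k.
\end{equation}
This is clear for $k=0$, so let $k\ge1$.

Averaging the equations of a child $u$ of $v$ gives $G_u|\bar x_v|\le\mu+|\bar x_u|$. Consequently,
\begin{equation}\label{up}
|\bar x_u|<\frac{s\mu}{1-s}\quad\Longrightarrow\quad G_u|\bar x_v|<\frac{\mu}{1-s}.
\end{equation}
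The hypothesis of \eqref{up} holds at node $k$, where the mean is zero. If $v$ is not the root, then $G_u\ge1/s$, and the conclusion yields the hypothesis for $v$. Thus the conclusion holds on every edge of the path from the root to node $k$. On the top edge it reads $|\bar x_0|<\mu$, where $\bar x_0$ is the mean over the root. The equations of the root give $|\bar x_0-1|\le\mu$, so $\mu>1/2$.

Now let $u'>k$ be a node with parent $v$. All its residuals equal $-G_{u'}\bar x_v$, and they vanish if $v\ge k$. If $v<k<u'$, the preorder places node $k$ in the subtree of an earlier child $u$ of $v$. Then $v$ is not the root, and $G_{u'}\le\gamma(1-s)G_u$. By \eqref{up},
\[
G_{u'}|\bar x_v|\le\gamma(1-s)G_u|\bar x_v|<\gamma\mu.
\]
This proves \eqref{hidden}.

Finally, the gradient of an equation is supported on its own node and the parent of that node. By \eqref{hidden} and induction, the iterate $x_k$ of an admissible sequence vanishes on all nodes numbered $k$ or higher, for every $k\le T-1$. The lemma follows from \eqref{hidden} and \eqref{nodes}.
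\end{proof}

Lemma \ref{lemtree} leaves the parameter $s$ free. A suitable choice gives the main lower bound.

\begin{theorem}\label{thmlower}
Let $\kappa>1$, $\theta\in(0,1)$ and
\[
a_-=\frac{t}{2+3t},\qquad t=t(\rho,\gamma).
\]
There are $c>0$ and $m_0$, depending only on $\kappa$ and $\theta$, with the following property. For every $m\ge m_0$ there is an affine $F\in\F_m(\kappa,0)$ such that every admissible sequence with $x_0=0$ satisfies
\[
\frac{\|F(x_k)\|_\infty}{\|F(x_0)\|_\infty}>\frac12,\qquad
\frac{\|F(x_k)\|_2}{\|F(x_0)\|_2}>\frac12,\qquad
\frac{\|x_k-x_*\|_2}{\|x_0-x_*\|_2}>\frac12
\]
for all $k\le cm^{a_-}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lemtree} with $s=\rho^t$ and $n=\lfloor\theta(1-\rho^2)m/4\rfloor$. Then $1-s=\gamma^t$, and
\[
p=\rho^{1+3t/2},\qquad g=\gamma^{1+3t/2},\qquad t(p,g)=\frac{t}{1+3t/2}=2a_-.
\]
By Lemma \ref{lemwords}(a), $W(c_0\sqrt n;p,g)\ge(c_0^2n)^{a_-}-1\ge cm^{a_-}$ for a suitable $c>0$ and all large $m$.

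The tree has at most $m/4$ unknowns. Complete the system to order $m$ with new unknowns and the equations $x^{(i)}-\gamma/2=0$. All singular values lie in $[1-\rho,1+\rho]$, so the condition number is at most $\kappa$. While the maximum residual of the tree exceeds $1/2$, no new equation is selected and the new unknowns stay at zero. The first inequality therefore follows from Lemma \ref{lemtree}.

For these $k$, the new indices contribute a constant amount, at least $3\theta m/16$, to both $\|F(x_k)\|_2^2$ and $\|x_k-x_*\|_2^2$. At $k=0$ the tree contributes at most $\theta m/4$ to each. Both squared ratios are thus at least $3/7>1/4$.
\end{proof}

\begin{remark}
The exponent $a_-$ is positive however close $\kappa$ is to $1$ and however small $\theta$ is. For example, $\kappa=3$ and $\theta=1/4$ give $t=1$ and $a_-=1/5$. Every row block of a square matrix with condition number at most $\kappa$ also has condition number at most $\kappa$. Hence no choice of weights, stepsizes or momentum yields a contraction factor below one that depends only on $\eta$, $\theta$ and a bound greater than one on the block condition numbers.
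\end{remark}

\subsection{Upper bound for the tapered weights}
For Algorithm \ref{alg}, define
\begin{equation}\label{defq}
\beta=2(1-\eta)\delta-\delta^2,\qquad\chi=\frac{\kappa+\kappa^{-1}}2+\eta\kappa,\qquad q=\sqrt{1-\beta/\chi^2}.
\end{equation}
Since $0<\beta\le1<\chi$, one has $q\in(0,1)$. Further, let
\[
P_\tau=\{y:\|F(y)\|_\infty\le\tau\},\qquad D_k=\frac{\beta\|z_k\|_2^4}{\|F'(x_k)^Tz_k\|_2^2}.
\]

\begin{lemma}\label{lemstep}
Let $F\in\F_m(\kappa,\eta)$. Each step of Algorithm \ref{alg} satisfies
\begin{equation}\label{fejer}
\|x_{k+1}-y\|_2^2\le\|x_k-y\|_2^2-D_k\qquad\text{for all }y\in P_{\tau_k}.
\end{equation}
Moreover, there is $y_k\in P_{\tau_k}$ with
\begin{equation}\label{near}
(1-q^2)\|x_k-y_k\|_2^2\le D_k.
\end{equation}
\end{lemma}

\begin{proof}
Write $J=F'(x_k)$ and $z=z_k$, and let $y\in P_{\tau_k}$. If $z^{(i)}\ne0$, then $F_i(x_k)-F_i(y)$ has the sign of $z^{(i)}$ and modulus at least $|z^{(i)}|$. Hence \eqref{tcc} gives
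\[
z^TJ(x_k-y)\ge(1-\eta)\|z\|_2^2.
\]
Expanding $\|x_{k+1}-y\|_2^2$ now proves \eqref{fejer}.

By Lemma \ref{leminv}, the point $y_k=F^{-1}(F(x_k)-z)$ exists, and it lies in $P_{\tau_k}$. From \eqref{tcc}, $\|J(x_k-y_k)-z\|_2\le\eta\|z\|_2$. Therefore
\[
\|x_k-y_k\|_2\le\|J^{-1}z\|_2+\eta\|z\|_2/\sigma.
\]
The Kantorovich inequality \cite{HJ} for the positive definite matrix $JJ^T$, whose condition number is at most $\kappa^2$, states that
\[
\|J^Tz\|_2\|J^{-1}z\|_2\le\tfrac12(\kappa+\kappa^{-1})\|z\|_2^2.
\]
Together with $\|J^Tz\|_2\le\kappa\sigma\|z\|_2$, this gives $\|J^Tz\|_2\|x_k-y_k\|_2\le\chi\|z\|_2^2$, which is \eqref{near}.
\end{proof}

A step may increase the maximum residual, and the next level is then higher. Lemma \ref{lemstep} thus gives no geometric decrease towards a single set. The next theorem counts the nested excursions to higher levels.

\begin{theorem}\label{thmupper}
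Let $F\in\F_m(\kappa,\eta)$, $\xi\in(\gamma,1)$ and $\delta\in(0,2(1-\eta))$. Put
\[
a=\frac{t(q,\gamma/\xi)}{2+t(q,\gamma/\xi)}<1,\qquad R=\frac{2\kappa\sqrt m}{(1-\xi)\sqrt\beta}.
\]
From every $x_0$, Algorithm \ref{alg} halves the maximum residual in at most
\begin{equation}\label{count}
\min\Big\{W(R;q,\gamma/\xi),\ \frac{2R^{2a}}{1-\max\{q,\gamma/\xi\}^{2a}}\Big\}
\end{equation}
steps. For fixed $\kappa,\eta,\theta,\xi$ and $\delta$, this is $O(m^a)$.
\end{theorem}

\begin{proof}
Let $h=\mu_0/2>0$, and suppose that $\mu_k>h$ for all $k\in S_0=\{0,\dots,N-1\}$. It suffices to bound $N$ by \eqref{count}.

For a nonempty interval $S\subseteq S_0$, let $j(S)=\min_{l\in S}j_l$, and let $k(S)$ be the first index in $S$ that attains this minimum. Let $S_-$ and $S_+$ be the parts of $S$ before and after $k(S)$. Define $\Phi(\emptyset)=0$ and
\[
\Phi(S)=\frac{\kappa^2\sigma^2}{\beta(1-\xi)^2h^2\Lambda^{2j(S)}}\sum_{l\in S}D_l.
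\]
Since $D_k\ge\beta\|z_k\|_2^2/(\kappa\sigma)^2$ and $\|z_k\|_2\ge\mu_k-\tau_k>(1-\xi)h\Lambda^{j_k}$, every nonempty $S$ has $\Phi(S)\ge1$. Summing \eqref{fejer} with $y=x_*$ and using Lemma \ref{leminv} gives
\[
\sum_{l\in S_0}D_l\le\|x_0-x_*\|_2^2\le4mh^2/\sigma^2,
\]
so $\Phi(S_0)\le R^2$.

Let $k=k(S)$. For all $l\in S$ one has $\tau_l\ge\tau_k$, and hence $y_k\in P_{\tau_l}$. Summing \eqref{fejer} with $y=y_k$ and applying \eqref{near} gives
\[
D_k+\sum_{l\in S_+}D_l\le\frac{D_k}{1-q^2},\qquad\text{that is,}\qquad q^{-2}\sum_{l\in S_+}D_l\le D_k+\sum_{l\in S_+}D_l.
\]
Also, $j_l\ge j(S)+1$ on $S_-$ and $j_l\ge j(S)$ on $S_+$. It follows that
\begin{equation}\label{split}
\Lambda^2\Phi(S_-)+q^{-2}\Phi(S_+)\le\Phi(S).
\end{equation}

Splitting $S_0$ repeatedly and discarding empty parts produces a binary tree with exactly $N$ vertices, the Cartesian tree \cite{V} of the sequence $\{j_k\}$. Give the passage to $S_-$ the value $1/\Lambda=\gamma/\xi$, and the passage to $S_+$ the value $q$. By \eqref{split}, a vertex $S$ reached by a word of value $\pi$ satisfies $1\le\Phi(S)\le\pi^2R^2$. Thus $N\le W(R;q,\gamma/\xi)$.

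For the second bound, note that $2a/(1-a)=t(q,1/\Lambda)$. H\"older's inequality and \eqref{split} give
\[
\Phi(S_-)^a+\Phi(S_+)^a\le\big(\Lambda^{-2a/(1-a)}+q^{2a/(1-a)}\big)^{1-a}\Phi(S)^a=\Phi(S)^a.
\]
The differences $\Phi(S)^a-\Phi(S_-)^a-\Phi(S_+)^a$ are therefore nonnegative, and their sum over the tree is $\Phi(S_0)^a\le R^{2a}$. At a vertex with at most one child, \eqref{split} and $\Phi(S)\ge1$ show that the difference is at least $1-\max\{q,1/\Lambda\}^{2a}$. At least half of the vertices of a binary tree have at most one child, which proves the second bound.
\end{proof}

\begin{remark}
Algorithm \ref{alg} restarts after each halving. Since $\|x_k-x_*\|_2\le\sqrt m\,\mu_k/\sigma$ and $\mu_0\le\kappa\sigma\|x_0-x_*\|_2$, it reaches relative error $\varepsilon\le1/2$ in $O(m^a\log(m/\varepsilon))$ steps for fixed parameters. Theorem \ref{thmknown} gives $O(m\log(1/\varepsilon))$. The exponent $a$ is smallest at $\delta=1-\eta$. For instance, if $\eta=0$, $\kappa=2$ and $\theta=0.16$, then $q=0.6$ and $a\to1/3$ as $\xi\to1$.
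\end{remark}

\section{Sharpness of the bounds}\label{sec4}
The two bounds are now compared, first for a fixed threshold and then for a threshold that decreases with the dimension.

\subsection{Fixed threshold}
Let $\underline a$ and $\overline a$ be the lower and upper limits of $\log N_m(\kappa,\eta,\theta)/\log m$ as $m\to\infty$. Take $\delta=1-\eta$ in \eqref{defq}. Theorem \ref{thmlower}, and Theorem \ref{thmupper} with $\xi\to1$, give
\begin{equation}\label{sandwich}
a_-\le\underline a\le\overline a\le a_+,\qquad a_+=\frac{t(q,\gamma)}{2+t(q,\gamma)}.
\end{equation}

For large $\kappa$, or $\theta$ near $1$, an auxiliary upper bound is needed. Its exponent $1/3$ is that of ball acceleration \cite{C} and is not claimed as new. A direct proof in the present setting is included for completeness. It combines the minimum-norm direction of minimax descent \cite{DM}, a ratio test as in \cite{EHJT}, and the growing norm used in dual active-set methods \cite{GI}. Unlike Algorithm \ref{alg}, it solves a quadratic program at each step.

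\begin{lemma}\label{lemthird}
$N_m(\kappa,0,\theta)\le\big\lceil(\kappa\sqrt m/(1-\gamma))^{2/3}\big\rceil$.
\end{lemma}

\begin{proof}
Scale $F(x)=Ax-b$ so that $\|A\|_2=1$, and let $\mathcal R$ consist of the rows of $A$ and their negatives. Put $\mu_k=\|F(x_k)\|_\infty$ and $e_k=(x_k-x_*)/\mu_k$, so that $\|e_k\|_2\le\kappa\sqrt m$. Let $\mathcal B_k=\{r\in\mathcal R:r^Te_k\ge\gamma\}$, and let $w_k$ be the shortest vector with $r^Tw_k\ge r^Te_k$ for all $r\in\mathcal B_k$. Then $\|w_k\|_2\le\|e_k\|_2$. By the optimality conditions, $w_k$ is a nonnegative combination of those $r\in\mathcal B_k$ for which equality holds.

Let $\lambda_k$ be the largest $\lambda\in[0,1]$ such that $r^T(e_k-\lambda w_k)\le1-\lambda$ for all $r\in\mathcal R$. The step $x_{k+1}=x_k-\lambda_k\mu_kw_k$ is admissible, and it solves the system if $\lambda_k=1$.

Suppose $\lambda_k<1$. The constraints with $r\in\mathcal B_k$ hold on all of $[0,1]$, so some $r'\notin\mathcal B_k$ attains equality at $\lambda_k$. Thus
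\[
\mu_{k+1}=(1-\lambda_k)\mu_k,\qquad r'^Te_{k+1}=1,\qquad\lambda_k(1-r'^Tw_k)=1-r'^Te_k>1-\gamma.
\]
As $r'^Tw_{k+1}\ge1$, it follows that $\|w_{k+1}-w_k\|_2\ge(1-\gamma)/\lambda_k$. Each $r$ in the combination for $w_k$ satisfies $r^Te_{k+1}=r^Te_k$, and hence $r^Tw_{k+1}\ge r^Tw_k$. Therefore $w_k^T(w_{k+1}-w_k)\ge0$ and
\[
\|w_{k+1}\|_2^2\ge\|w_k\|_2^2+(1-\gamma)^2/\lambda_k^2.
\]
If the system is unsolved after $N$ steps, then $\sum_{k<N}\lambda_k^{-2}\le\kappa^2m/(1-\gamma)^2$. H\"older's inequality gives $\sum_{k<N}\lambda_k\ge(1-\gamma)N^{3/2}/(\kappa\sqrt m)$. For the stated $N$ this is at least $1$, so $\mu_N\le\exp(-1)\mu_0$.
\end{proof}

\begin{theorem}\label{thmsharp}
In each limit below, the other parameters are fixed.
\begin{enumerate}
\item[\rm(a)] For every $\eta\in[0,1)$, both $\underline a$ and $\overline a$ are asymptotic to
$\dfrac{\log\log(1/\theta)}{\log(1/\theta)}$ as $\theta\to0$.
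\item[\rm(b)] For $\eta=0$, both are asymptotic to
$\dfrac{\log\log(1/(\kappa-1))}{2\log(1/(\kappa-1))}$ as $\kappa\to1$.
\item[\rm(c)] For $\eta=0$, both tend to $1/3$ as $\kappa\to\infty$, and also as $\theta\to1$.
\item[\rm(d)] For $\eta=0$ and all $\kappa$ and $\theta$, one has $a_-\le\underline a\le\overline a\le\frac73a_-$.
\end{enumerate}
The exponent $a_-$ has the same asymptotics in {\rm(a)--(c)}, and so does $a_+$ in {\rm(a)} and {\rm(b)}.
\end{theorem}

\begin{proof}
Fix $p$ and let $L=\log(1/g)\to\infty$. At $t=c(\log L)/L$ one has $g^t=L^{-c}$ and $1-p^t=\Theta((\log L)/L)$. Thus $p^t+g^t$ is eventually above $1$ if $0<c<1$, and below $1$ if $c>1$. Hence $t(p,g)\sim(\log L)/L$. Applying this to both ends of \eqref{sandwich}, with $L=\frac12\log(1/\theta)$, proves (a).

For $\eta=0$, formula \eqref{defq} gives
\[
q=\frac{\kappa^2-1}{\kappa^2+1}=\frac{2\rho}{1+\rho^2}.
\]
As $\kappa\to1$, both $\log(1/q)$ and $\log(1/\rho)$ are asymptotic to $\log(1/(\kappa-1))$. Part (b) follows from the symmetry of $t(\cdot,\cdot)$.

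In the limits of (c), $t(\rho,\gamma)\to\infty$, so $a_-\to1/3$. Lemma \ref{lemthird} gives $\overline a\le1/3$.

For (d), write $t=t(\rho,\gamma)$. If $t\ge1/2$, then $a_-\ge1/7$, and Lemma \ref{lemthird} suffices. Let $t<1/2$. The identity
\[
(2-\rho)(1+\rho^2)^2-4\rho=(1-\rho)^3(2+\rho+\rho^2)
\]
shows that $q^2\le\rho(2-\rho)$. Concavity gives $(2-\rho)^t+\rho^t\le2$, so
\[
q^{2t}\le\rho^t(2-\rho^t)=1-\gamma^{2t}.
\]
Hence $t(q,\gamma)\le2t$, and $a_+/a_-\le(2+3t)/(1+t)\le7/3$.
\end{proof}

\subsection{Decreasing threshold}
When $\theta$ is a negative power of $m$, only a constant factor separates the two bounds.

\begin{theorem}\label{thmstair}
For fixed $\kappa>1$, $\eta\in[0,1)$ and $\nu>0$,
\[
N_m(\kappa,\eta,m^{-\nu})=\Theta\big((\log m)^{\lceil1/\nu\rceil}\big)\qquad\text{as }m\to\infty.
\]
The lower bound holds already for linear systems. The upper bound is attained by Algorithm \ref{alg} with $\xi=1/2$ and $\delta=1-\eta$.
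\end{theorem}

\begin{proof}
Apply Lemma \ref{lemtree} with $s=1/2$ and $n=\lfloor(1-\rho^2)m\rfloor$. Complete the system to order $m$ with equations $x^{(i)}=0$ in new unknowns, which are never selected. The constant $c_0$ does not depend on $\theta$. Together with the first bound in \eqref{count}, this gives, for large $m$,
\[
W\Big(c\sqrt m;\frac{\rho}{\sqrt8},\frac{m^{-\nu/2}}{\sqrt8}\Big)\le N_m(\kappa,\eta,m^{-\nu})\le W\Big(\frac{4\kappa\sqrt m}{1-\eta};\,q,\,2m^{-\nu/2}\Big),
\]
where $c>0$ depends only on $\kappa$. Lemma \ref{lemwords}(b) applies to both sides.
\end{proof}

\begin{remark}
A sequence that is admissible for $\theta$ is admissible for every smaller threshold, so $N_m$ is nondecreasing in $\theta$. By Theorems \ref{thmlower} and \ref{thmsharp}(a), for fixed $\kappa$ and $\eta$, one has $N_m(\kappa,\eta,\theta_m)=m^{o(1)}$ if and only if $\theta_m\to0$.
\end{remark}

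\section{Conclusions}\label{sec5}
With a fixed greedy threshold, averaging block Kaczmarz methods need polynomially many steps in the worst case, even on square linear systems close to the identity and whatever weights, stepsizes or momentum are used. On the class $\F_m(\kappa,\eta)$, tapered weights give a sublinear count without a pseudoinverse, and they are optimal up to a constant factor for $\theta=m^{-\nu}$. These are worst-case iteration counts, so they do not conflict with fast convergence on particular test problems; the practical performance of the tapered method has not been tested here. For fixed $\kappa$ and $\theta$, the exact optimal exponent remains open. For linear systems it lies between $t/(2+3t)$ and $7/3$ times that value.

\begin{thebibliography}{99}

\bibitem{C}
Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian.
Acceleration with a ball optimization oracle.
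{\em Advances in Neural Information Processing Systems}, 33, 2020. arXiv:2003.08078.

\bibitem{DM}
V. F. Dem'yanov and V. N. Malozemov.
{\em Introduction to Minimax}. Wiley, 1974.

\bibitem{DWZ}
R. Ding, D. Wang, and J. Zou.
Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations.
arXiv:2603.26381, 2026.

\bibitem{EHJT}
B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani.
Least angle regression.
{\em Annals of Statistics}, 32(2):407--499, 2004.

\bibitem{GI}
D. Goldfarb and A. Idnani.
A numerically stable dual method for solving strictly convex quadratic programs.
{\em Mathematical Programming}, 27:1--33, 1983.

\bibitem{HLS}
M. Haltmeier, A. Leit\~ao, and O. Scherzer.
Kaczmarz methods for regularizing nonlinear ill-posed equations I: Convergence analysis.
{\em Inverse Problems and Imaging}, 1(2):289--298, 2007.

\bibitem{H}
G. T. Herman.
A relaxation method for reconstructing objects from noisy X-rays.
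{\em Mathematical Programming}, 8:1--19, 1975.

\bibitem{HJ}
R. A. Horn and C. R. Johnson.
{\em Matrix Analysis}. Second edition, Cambridge University Press, 2013.

\bibitem{JBXL}
N. Jiang, W. Bao, L. Xing, and W. Li.
On convergence of greedy block nonlinear Kaczmarz methods with momentum.
arXiv:2503.10172, 2025.

\bibitem{LBXL}
Y. Lv, W. Bao, L. Xing, and W. Li.
A class of pseudoinverse-free greedy block nonlinear Kaczmarz methods for nonlinear systems of equations.
arXiv:2304.13220, 2023.

\bibitem{N}
I. Necoara.
Faster randomized block Kaczmarz algorithms.
{\em SIAM Journal on Matrix Analysis and Applications}, 40(4):1425--1452, 2019.

\bibitem{Nes}
Y. Nesterov.
{\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{P}
G. Pierra.
Decomposition through formalization in a product space.
{\em Mathematical Programming}, 28:96--115, 1984.

\bibitem{V}
J. Vuillemin.
A unifying look at data structures.
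{\em Communications of the ACM}, 23(4):229--239, 1980.

\bibitem{WLBG}
Q. Wang, W. Li, W. Bao, and X. Gao.
Nonlinear Kaczmarz algorithms and their convergence.
{\em Journal of Computational and Applied Mathematics}, 399:113720, 2022.

\bibitem{XY}
A.-Q. Xiao and J.-F. Yin.
On averaging block Kaczmarz methods for solving nonlinear systems of equations.
arXiv:2307.15283, 2023.

\bibitem{ZWZ}
J. Zhang, Y. Wang, and J. Zhao.
On maximum residual nonlinear Kaczmarz-type algorithms for large nonlinear systems of equations.
{\em Journal of Computational and Applied Mathematics}, article 115065, 2023.

\end{thebibliography}
\end{document}
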